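# A Uniformly Rotated Mondrian Process with the Exact Exponential Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Running a Mondrian process in a uniformly rotated frame gives inexpensive random features for an isotropic kernel. That kernel, however, is not the exponential kernel $e^{-\lambda\|x-x'\|_2}$ of the isotropic STIT process. We show that a rotated grid, refined by Mondrian cuts with modified clocks, has exactly the exponential kernel in every dimension and at every lifetime. The $d$ bin widths of the grid are independent. Their law is unique and is given by the $d$-th root of the characteristic function of the chi distribution. The tessellation has fewer cells on average than the STIT tessellation with the same kernel. It also gives an exact hash for the exponential kernel on all of $\mathbb R^d$, sampled and evaluated in expected time $O(d^2)$. From this we obtain exact polynomial-time hashes on $\mathbb R^d$ for $e^{-\lambda\|x-x'\|_p}$, $1<p<2$. The best previous schemes for these kernels need a bounded region and have cost linear in its size.

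## 1 INTRODUCTION

A random partition of $\mathbb R^d$ defines a sparse random feature map $z$, which records the cell containing its input. Averaging independent copies approximates the kernel
$$k_\infty(x,x')=\mathbb E[z(x)^Tz(x')]=\mathbb P[x\text{ and }x'\text{ share a cell}].$$
Rahimi and Recht (2007) obtained $e^{-\lambda\|x-x'\|_1}$ in this way from a random grid. Balog et al. (2016) obtained the same kernel from the Mondrian process of Roy and Teh (2008). Its partitions are nested in the lifetime $\lambda$, so one sample serves every bandwidth.

Both constructions favor the coordinate axes. The isotropic stable under iteration (STIT) process of Nagel and Weiss (2005) does not, and its kernel is the exponential kernel $e^{-\lambda\|x-x'\|_2}$ (O'Reilly and Tran, 2022). Its cells are general polytopes, which are harder to work with than boxes. Osborne and O'Reilly (2025) therefore proposed a Mondrian process in a uniformly rotated frame, and found its kernel to be
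$$\mathbb E\,e^{-\lambda\|x-x'\|_2\|\theta\|_1},\qquad \theta\sim\mathrm{Unif}(S^{d-1}).\tag{1}$$
This kernel is isotropic but not exponential. When it is scaled to have slope $-1$ at the origin, its exponential decay rate is $1/\mathbb E\|\theta\|_1\sim\sqrt{\pi/(2d)}$ rather than $1$.

We ask whether this change of kernel is unavoidable. Can one rotation, followed by axis-aligned cuts, produce exactly the kernel of the isotropic STIT process?

We prove that it can. The reduction is short: testing the rotation average against a Gaussian vector decouples the coordinates, and the problem becomes one of taking a $d$-th root. The main work is to show that this root defines a probability distribution of widths and a nonnegative cutting rate. We then use the construction to remove the bounded-region assumption from exact hashing for every kernel $e^{-\lambda\|x-x'\|_p}$ with $1<p\le2$. Finally, we compute its expected number of features.

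### 1.1 Related Work

The closest algorithmic work is that of Gorodissky and Wagner (2026). Using Poisson hyperplanes, they construct exact hashes for $e^{-\lambda\|x-x'\|_p}$, $1<p\le2$, on a cube $[-\Delta,\Delta]^d$, at expected cost $O(d^2\lambda\Delta)$. They note that the grids on stable projections of Datar et al. (2004) do not give the exact collision probability. Earlier hashing methods for the Euclidean exponential kernel were approximate (Charikar and Siminelakis, 2017; Backurs et al., 2019). Chen et al. (2016) study the product kernels of unrotated grids with general width distributions.

Inverting a rotation average is the basis of the turning bands method (Matheron, 1973). There each sample uses one direction, so the inverse problem is linear. Gneiting (1999) studies kernels that are mixtures of covariograms of balls, whereas we use boxes, which tile space. Cell division with size-dependent rates has been studied by Schreiber and Thäle (2013b) and Martínez and Nagel (2023). Here we choose the rate to produce a prescribed kernel.

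## 2 BACKGROUND

Throughout, $g,g'$ are standard normal, $\chi_n$ is the length of a standard normal vector in $\mathbb R^n$, and $\theta$ is uniform on $S^{d-1}$. These variables are independent of each other and of everything else. We write $\kappa_j$ for the volume of the unit ball in $\mathbb R^j$ and $V_j$ for the $j$-th intrinsic volume. The *kernel* of a random tessellation is the probability that two given points share a cell.

The *random grid* with width law $W>0$ and lifetime $\lambda$ has as its cells the level sets of
$$x\longmapsto\big(\lfloor\lambda x_i/W_i+U_i\rfloor\big)_{i\le d},\tag{2}$$
where the $W_i$ are copies of $W$, the $U_i$ are uniform on $[0,1]$, and all are independent. Its kernel is
$$\prod_{i=1}^d\phi\big(\lambda(x_i-x_i')\big),\qquad \phi(s)=\mathbb E\,(1-|s|/W)_+.\tag{3}$$
The function $\phi$ determines the law of $W$, since $w\,\phi''(dw)=\mathbb P[W\in dw]$ on $(0,\infty)$.

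In the *Mondrian process*, each box has one clock per coordinate, which rings at a rate equal to the side length in that coordinate. The box is then cut at a uniform position along that side.

For the *isotropic STIT process*, we normalize the invariant measure on hyperplanes so that those meeting a convex body $K$ have measure $V_1(K)$. At lifetime $\lambda$, the cell containing a given point has the same law as in the Poisson hyperplane tessellation with $\lambda$ times this measure (Nagel and Weiss, 2005; Schreiber and Thäle, 2013a).

## 3 UNIFORMLY ROTATED $\psi$-MONDRIAN KERNEL

A *profile* is a continuous nonincreasing function $\psi:[0,\infty)\to(0,\infty)$ that is $C^1$ on $(0,\infty)$, has $w\psi'(w)$ bounded near $0$, and satisfies $\int_0^\infty w\psi(w)\,dw=1$. Its *width law* has density $w\psi(w)$, and its *clock* is $b=-\psi'/\psi\ge0$.

Given an initial lifetime $\lambda_0>0$, the *$\psi$-Mondrian process* is constructed as follows.

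1. At time $\lambda_0$, take the grid (2) with this width law and lifetime $\lambda_0$.
2. At time $t>\lambda_0$, the clock of a side of length $w$ rings at rate $w\,b(tw)$. It therefore stays silent during $[s,t]$ with probability $\psi(tw)/\psi(sw)$.
3. When a clock rings, cut its cell at a uniform position along that side. The two new cells continue independently.

Since $wb(w)$ is bounded on bounded sets, each initial cell is cut finitely often in finite time. The profile $\psi(w)=e^{-w}$ has $b=1$, and gives the Rahimi–Recht grid refined by the ordinary Mondrian process.

Following Osborne and O'Reilly (2025), we draw an independent rotation $R\sim\mathrm{Unif}(SO_d)$ and let $z(x)$ indicate the cell containing $Rx$ at time $\lambda\ge\lambda_0$. The average of $M$ independent copies of $z(x)^Tz(x')$ is unbiased for the *limiting kernel*
$$k_\infty(x,x')=\mathbb P[Rx\text{ and }Rx'\text{ share a cell at time }\lambda],$$
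and converges to it almost surely as $M\to\infty$.

## 4 MAIN RESULTS

### 4.1 Exact Limiting Kernel

**Theorem 1.** *For every $d\ge1$ there is exactly one profile $\psi_d$ such that*
$$k_\infty(x,x')=e^{-\lambda\|x-x'\|_2}\qquad\text{for all }x,x'\in\mathbb R^d\text{ and }\lambda\ge\lambda_0>0.$$
*Its width law is that of $W=\sigma\chi_3$, where*
$$\mathbb P[\sigma>y]=\operatorname{Re}\Big[\big(\mathbb E\,e^{iy\chi_d}\big)^{1/d}\Big],\qquad y\ge0,\tag{4}$$
*and the root is the continuous one equal to $1$ at $y=0$. No other width law gives the uniformly rotated grid (2) this kernel.*

For $d=1$ we recover $\psi_1(w)=e^{-w}$. Scaling the input by an independent random $T>0$ gives the radial kernel $r\mapsto\mathbb Ee^{-\lambda Tr}$. By Bernstein's theorem, rotated grids thus realize every completely monotone function of $r=\|x-x'\|_2$ that decreases from $1$ to $0$. Examples are $e^{-r^\alpha}$ for $0<\alpha\le1$, the Matérn kernels of smoothness at most $1/2$, and the kernel (1).

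The simpler constructions that one might try do not work.

**Proposition 1.** *Let $d\ge2$. None of the following has kernel $e^{-\|x-x'\|_2}$ on $\mathbb R^d$.*

*(a) An ordinary Mondrian process applied to $Ax$, where $A$ is an independent random matrix with a finite, possibly random, number of rows.*

*(b) A hash $(\lfloor\langle a_i,x\rangle+U_i\rfloor)_{i\le n}$, with $n$ fixed, independent uniform shifts $U_i$, and i.i.d. vectors $a_i$ of any law.*

*(c) A jointly measurable random hash with countably many values that, with positive probability, factors through a linear map of rank less than $d$.*

### 4.2 Exact Hashing on the Whole Space

We count real arithmetic, rounding, elementary functions and uniform random numbers at unit cost. We do the same for two fixed functions of one variable, Dawson's integral and the symmetric $p$-stable density.

**Theorem 2.** *Let $1<p\le2$ and $\lambda>0$. There is a random hash $h$, described by finitely many real numbers, with*
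$$\mathbb P[h(x)=h(x')]=e^{-\lambda\|x-x'\|_p}\qquad\text{for all }x,x'\in\mathbb R^d.$$
*For $p=2$, it takes values in $\mathbb Z^d$, is sampled in expected time $O(d^2)$, and is evaluated in time $O(d^2)$. For $p<2$, both operations take expected time $O_p(d^{p+2}\log(2d))$. These bounds do not depend on $\lambda$ or on the point being hashed.*

For $p=2$, this removes both the domain restriction and the factor $\lambda\Delta$ from the result of Gorodissky and Wagner (2026). The hash uses $d$ inner products, which is the minimum by Proposition 1(c). Their scheme remains cheaper when $\lambda\Delta$ is small enough.

### 4.3 Number of Features

Any two partitions with kernel $k_\infty$ give estimates with the same variance $k_\infty(1-k_\infty)$. They can still differ in how many features they create.

**Theorem 3.** *At lifetime $\lambda$, the expected number of cells of the uniformly rotated $\psi_d$-Mondrian process that meet a convex body $K$ with interior points is*
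$$\sum_{j=0}^d r_j\,\kappa_j\Big(\frac\lambda2\Big)^jV_j(K),\qquad r_j=\frac{\kappa_d^{\,j-1}\kappa_{d-j}}{\kappa_{d-1}^{\,j}}.\tag{5}$$
*For the isotropic STIT process with the same kernel, it is this sum with every $r_j$ replaced by $1$. Moreover, $1=r_0=r_1>r_2>\dots>r_d$ and $r_d=\Theta(\sqrt d\,e^{-d/2})$.*

The STIT value is known and is included for comparison. The coefficient $r_d$ is the ratio of the numbers of cells per unit volume. It equals $\pi/4$ in the plane.

## 5 CELLS OF $\psi$-MONDRIAN TESSELLATIONS

The proofs rest on two lemmas, which are proved in the Appendix. The first says that the clock $b$ preserves the law of a cell up to scaling.

**Lemma 1.** *Let $\psi$ be a profile and $\lambda\ge\lambda_0$. The cell containing $x$ at time $\lambda$ is $x+\prod_i[-A_i,B_i]$, where the pairs $(A_i,B_i)$ are independent with density*
$$q_\lambda(a,c)=\lambda^2\psi\big(\lambda(a+c)\big),\qquad a,c>0.$$
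*This is also its law in the grid (2) of lifetime $\lambda$, so the kernel is (3). The cell containing $x$ is cut $2d\log(\lambda/\lambda_0)$ times on average during $(\lambda_0,\lambda]$.*

The second lemma supplies the positivity. Let $L(t)=\mathbb Ee^{-t\chi_d}$, which is an entire function.

**Lemma 2.** *The function $L$ has no zeros with $\operatorname{Re}t\ge0$. Let $\ell=L^{1/d}$ be its holomorphic root there with $\ell(0)=1$, and put $S(y)=\operatorname{Re}\ell(iy)$.*

*(i) As $t\to\infty$, $\ell(t)\to0$ and $t\ell'(t)\to0$. There is a finite nonzero positive measure $\eta$ on $(0,\infty)$ with*
$$\ell''(t)=\int(1+ut^2)^{-3/2}\,\eta(du),\qquad t\ge0.\tag{6}$$

*(ii) The function $S$ decreases from $1$ to $0$ on $[0,\infty)$, and*
$$\ell(t)=\frac2\pi\int_0^\infty\frac{t\,S(y)}{t^2+y^2}\,dy,\qquad t>0.\tag{7}$$

*(iii) The density $-S'$ can be evaluated in time $O(d)$, and*
$$-S'(y)\le3d^{-1/2}e^{-(y-3\sqrt d)_+}.\tag{8}$$

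Several ingredients of Lemma 2 are classical. Up to a Gaussian factor, $L$ is a parabolic cylinder function. Stieltjes representations of ratios of such functions appear in Ismail and Kelker (1979), and the measure $\nu$ in our proof comes from the associated Hermite weight of Askey and Wimp (1984). Our representation of $\ell$ reflects the fact that a squared gamma variable is a generalized gamma convolution, and hence has convolution roots that are gamma mixtures (Bondesson, 1992; Privault and Yang, 2013).

A partition requires more, namely positivity after two derivatives for the grid and after three for the clock. We obtain both from the monotonicity of the density of $\nu$. The proof in the Appendix is self-contained.

## 6 PROOFS OF MAIN RESULTS

*Proof of Theorem 1.* We use the following uniqueness principle. If $f$ is bounded and continuous on $[0,\infty)$ and $\mathbb Ef(t\chi_n)=0$ for all $t>0$, then $f=0$. Indeed, the hypothesis says that the Laplace transform of $u^{n/2-1}f(\sqrt u)$ vanishes.

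Take any width law, with $\phi$ as in (3). The rotation average of (3) is $k(\lambda\|x-x'\|_2)$, where $k(r)=\mathbb E\prod_i\phi(r\theta_i)$. The vector $\chi_d\theta$ has independent standard normal coordinates, so
$$\mathbb E\,k(t\chi_d)=\big(\mathbb E\,\phi(tg)\big)^d.$$
The uniqueness principle with $n=d$ now gives
$$k(r)=e^{-r}\text{ for all }r\ge0\quad\Longleftrightarrow\quad\mathbb E\,\phi(tg)=\ell(t)\text{ for all }t>0.\tag{9}$$
With $n=1$, it shows that at most one $\phi$ satisfies (9). Hence at most one width law and, by Lemma 1, at most one profile gives the exponential kernel.

For existence, take $\eta$ from (6) and set
$$\psi_d(w)=\int e^{-uw^2/2}\,\eta(du),\qquad\phi_d(s)=\int_0^\infty(w-|s|)_+\,\psi_d(w)\,dw.$$
The function $\psi_d$ is positive, continuous and decreasing. It is smooth on $(0,\infty)$, and $|w\psi_d'(w)|$ is at most the total mass of $\eta$. Since $\mathbb E[g^2e^{-ut^2g^2/2}]=(1+ut^2)^{-3/2}$, equation (6) reads $\mathbb E[g^2\psi_d(t|g|)]=\ell''(t)$. Substituting $w=s|g|$ and using Tonelli's theorem, we get for $t\ge0$
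$$\mathbb E\,\phi_d(tg)=\int_t^\infty(s-t)\,\mathbb E\big[g^2\psi_d(s|g|)\big]\,ds=\int_t^\infty(s-t)\,\ell''(s)\,ds=\ell(t).$$
At $t=0$ this says $\int_0^\infty w\psi_d(w)\,dw=1$. Thus $\psi_d$ is a profile, and $\phi_d$ is the function in (3) for its width law. Lemma 1 and (9) give the exponential kernel at every $\lambda\ge\lambda_0$.

It remains to identify the width law. By Lemma 2(ii), equation (4) defines a positive random variable $\sigma$ with survival function $S$. Integration by parts gives $\mathbb E(1-|s|/\chi_3)_+=\mathbb P[|g'|>|s|]$. Since $g/g'$ is standard Cauchy, the width law $\sigma\chi_3$ has
$$\mathbb E\,\phi(tg)=\mathbb P\big[\sigma>t|g/g'|\big]=\frac2\pi\int_0^\infty\frac{t\,S(y)}{t^2+y^2}\,dy=\ell(t).$$
By uniqueness it is the width law of $\psi_d$. $\square$

We record two moments of this law:
$$\mathbb EW=(d!\,\kappa_d)^{1/d}\le2d,\qquad\mathbb EW^{-1}=\frac{\kappa_d}{2\kappa_{d-1}}.\tag{10}$$
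The first follows by integrating the kernel over $\mathbb R^d$, because $\int_{\mathbb R}\phi_d=\mathbb EW$. The second follows from $1=-k'(0+)=d\,\mathbb E|\theta_1|\,\mathbb EW^{-1}$ and $\mathbb E|\theta_1|=2\kappa_{d-1}/(d\kappa_d)$.

*Proof of Theorem 2.* By scaling, we may take $\lambda=1$.

For $p=2$, apply (2) to $Rx$ with the widths of Theorem 1. A uniform rotation, stored as a product of Householder reflections, can be sampled and applied in time $O(d^2)$ (Stewart, 1980). The envelope in (8) has integral at most $12$. Rejection sampling therefore gives each $\sigma$ exactly in expected time $O(d)$, and all $d$ widths in expected time $O(d^2)$.

Now let $p<2$. We split off a small Euclidean part of the norm and use the grid to move every point into a bounded cube. We then use Poisson hyperplanes while repeatedly shrinking that cube. All constants below depend only on $p$.

*Splitting the norm.* Let $f_p$ be the density with characteristic function $e^{-|t|^p}$. It is continuous and positive, with tails of order $|s|^{-1-p}$. Let $Z$ have density $F(z)=\prod_if_p(z_i)$, and put $\mu_p=\mathbb E|Z_1|$. Give the hyperplanes $\{y:\langle z,y\rangle=s\}$ the measure
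$$\Lambda(dz,ds)=\mu_p^{-1}F(z)\,dz\,ds.$$
We use three facts from Gorodissky and Wagner (2026, Sections 2.2–2.4):

- The hyperplanes separating $x$ and $x'$ have measure $\|x-x'\|_p$.
- The hyperplanes meeting $[-\Delta,\Delta]^d$ have measure $2d\Delta$.
- The normalized restriction of $\Lambda$ to the latter set can be sampled in expected time $O(d)$.

Let $\gamma_d$ be the standard normal density on $\mathbb R^d$, and choose $c\in(0,1)$ with $f_p\ge2c\gamma_1$. Retain each hyperplane with probability $1-c^d\gamma_d(z)/F(z)$, which is at least $1/2$. The retained hyperplanes separating $x$ and $x'$ then have measure
$$\|x-x'\|_p-\varepsilon\|x-x'\|_2,\qquad\varepsilon=c^d\sqrt{2/\pi}\,/\mu_p.\tag{11}$$

*The hash.* For a given $\Delta$, call a hyperplane *$i$-central* if
$$|s|/\Delta+\sum_{j\ne i}|z_j|\le|z_i|/2.$$
Within $[-\Delta,\Delta]^d$, one side of such a hyperplane has $y_i\in[-\Delta/2,\Delta]$ and the other has $y_i\in[-\Delta,\Delta/2]$. Shifting $y_i$ by $-\Delta/4$ on the first side, and by $\Delta/4$ on the second, gives $|y_i|\le3\Delta/4$. We define $h(x)$ by the following procedure.

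1. Sample the rotated grid of Theorem 1 with lifetime $\varepsilon$. Record the cell of $x$, and let $y$ be $x$ minus the center of that cell. Then $y\in[-\Delta,\Delta]^d$ for $\Delta=\Delta_0:=\sum_iW_i/(2\varepsilon)$.
2. During the time interval $[0,1]$, propose hyperplanes at rate $\Lambda$, restricted to those meeting the current cube $[-\Delta,\Delta]^d$. For each retained hyperplane, record the side containing $y$.
3. A *round* ends as soon as it contains a retained $i$-central hyperplane for every $i$. At that moment, shift each $y_i$ as above using the round's first such hyperplane, replace $\Delta$ by $3\Delta/4$, and start a new round.

The value $h(x)$ is the full record. The grid, the hyperplanes and the rounds do not depend on $x$, so they are sampled once. Their number is finite because the proposal rate never exceeds $2d\Delta_0$.

*Collision probability.* The points $x,x'$ share a grid cell with probability $e^{-\varepsilon\|x-x'\|_2}$. Condition on a grid for which they do. As long as their records agree, they receive the same translations. Their images $y,y'$ therefore lie in the current cube and satisfy $y-y'=x-x'$. Whatever the past, the first disagreement thus occurs at the constant rate (11). Multiplying the two probabilities gives $e^{-\|x-x'\|_p}$.

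*Cost.* The probability $\beta$ that a proposal is retained and $i$-central depends on neither $i$ nor $\Delta$. Integrating over $s$, and then using Jensen's inequality and the tail of $f_p$, we find
$$\beta\ge\frac1{2d\mu_p}\,\mathbb E\Big(\frac{|Z_1|}2-\sum_{j>1}|Z_j|\Big)_+\ge\frac1{2d\mu_p}\,\mathbb E\Big(\frac{|Z_1|}2-d\mu_p\Big)_+\ge c'd^{-p}.$$
These events are disjoint for different $i$. By the coupon collector bound, a round contains at most $(1+\log d)/\beta$ proposals on average.

There are at most $1+\log(1+\Delta_0)/\log(4/3)$ rounds with $\Delta>1$. By (10), $\mathbb E\Delta_0\le d^2/\varepsilon$, so Jensen's inequality bounds the mean of this number by $O_p(d)$. Once $\Delta\le1$, at most $2d$ further proposals occur on average. The expected total is therefore $O_p(d^{p+1}\log(2d))$ proposals, each of expected cost $O(d)$. $\square$

*Proof of Theorem 3.* Let $C_y$ be the cell containing $y$ in a stationary tessellation. The number of cells meeting $K$ is
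$$N(K)=\int_{\mathbb R^d}\frac{\mathbf 1[C_y\cap K\ne\emptyset]}{\operatorname{vol}(C_y)}\,dy,\qquad\text{so}\qquad\mathbb EN(K)=\mathbb E\,\frac{\operatorname{vol}(K-C_0)}{\operatorname{vol}(C_0)}.\tag{12}$$
By Lemma 1, $RC_0$ is an axis-aligned box whose sides are independent copies of $W/\lambda$, independent of $R$. Adding one segment at a time gives
$$\operatorname{vol}\Big(RK+\prod_i[0,w_i]\Big)=\sum_{J\subseteq\{1,\dots,d\}}\operatorname{vol}_{|J|}(RK\,|\,\mathbb R^J)\prod_{i\notin J}w_i,$$
where the bar denotes orthogonal projection. Kubota's formula (Schneider and Weil, 2008) states that
$$\binom dj\,\mathbb E\operatorname{vol}_j(RK\,|\,\mathbb R^j)=\frac{\kappa_j\kappa_{d-j}}{\kappa_d}V_j(K).$$
Hence $\mathbb EN(K)=\sum_j(\lambda\,\mathbb EW^{-1})^j\kappa_j\kappa_{d-j}V_j(K)/\kappa_d$, which is (5) by (10).

By (12), the STIT process has the same expected count as the Poisson hyperplane tessellation. For hyperplanes in general position, $N(K)$ equals the number of subsets of hyperplanes, including the empty one, whose intersection meets the interior of $K$. In our normalization, Crofton's formula reads
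$$\int V_j(K\cap H)\,dH=\frac{(j+1)\kappa_{j+1}}{2\kappa_j}V_{j+1}(K).$$
Iterating it and dividing by $j!$ shows that the expected number of such subsets of size $j$ is $\kappa_j(\lambda/2)^jV_j(K)$.

Finally, $\kappa_n/\kappa_{n-1}=\int_{-1}^1(1-s^2)^{(n-1)/2}\,ds$ is strictly decreasing in $n$, so $r_{j+1}<r_j$ for $1\le j<d$. Stirling's formula applied to $r_d=(\kappa_d/\kappa_{d-1})^d/\kappa_d$ gives its order. $\square$

## 7 CONCLUSION

One rotation and axis-aligned cuts suffice to reproduce the kernel of the isotropic STIT process. The construction keeps the nesting in $\lambda$ that makes Mondrian features convenient for bandwidth selection, and at a fixed bandwidth it reduces to a grid.

It gives up one convenience of the ordinary Mondrian process. The clock depends on the full side of a cell, so cells cannot simply be trimmed to the bounding box of their data. Our cost bounds assume exact real arithmetic, and we have not run experiments. We do not know which anisotropic STIT kernels can be realized by parallelotopes, or whether the cost for $p<2$ can be reduced to $O(d^2)$.

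## A APPENDIX

### A.1 Proof of Lemma 1

In the grid of lifetime $\lambda$, the pair $(A_i,B_i)$ is distributed as $(UW,(1-U)W)/\lambda$ with $U$ uniform, and so has density $q_\lambda$. In particular, the claim holds at time $\lambda_0$.

Each clock depends only on the time and on its own side. The $d$ pairs therefore evolve as independent Markov jump processes. With $w=a+c$, their generator is
$$\mathcal L_tf(a,c)=b(tw)\left[\int_0^af(a',c)\,da'+\int_0^cf(a,c')\,dc'-w\,f(a,c)\right].$$
We have $b(tw)q_t(a,c)=-t^2\psi'(tw)$ and $\psi(\infty)=0$. The mean jump rate under $q_t$ is thus
$$\iint w\,b(tw)\,q_t\,da\,dc=-\frac1t\int_0^\infty w^2\psi'(w)\,dw=\frac2t.\tag{13}$$
For bounded measurable $f$, Fubini's theorem then gives
$$\iint q_t\,\mathcal L_tf=\iint f\,\big[2t\psi(tw)+t^2w\psi'(tw)\big]=\iint f\,\partial_tq_t.\tag{14}$$

Let $f_t(a,c)$ be the expected value of $f$ at time $\lambda$, starting from $(a,c)$ at time $t\in[\lambda_0,\lambda]$. Sides only shrink, so the jump rates from a given starting state are bounded, and the backward equation $\partial_tf_t=-\mathcal L_tf_t$ holds. Consequently, pointwise in $(a,c)$,
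$$fq_\lambda-f_{\lambda_0}q_{\lambda_0}=\int_{\lambda_0}^\lambda\big(f_t\,\partial_tq_t-q_t\,\mathcal L_tf_t\big)\,dt.$$
By (13), the integrand has $L^1(da\,dc)$ norm at most $8\|f\|_\infty/t$. We may therefore integrate over $(a,c)$, and the right side vanishes by (14). Hence the density at time $\lambda$ is $q_\lambda$.

Integrating (13) over $t$ and summing over the coordinates gives the expected number of cuts. $\square$

### A.2 Proof of Lemma 2

*Step 1: Recurrence and decay.* For integers $n\ge1$, let
$$I_n(t)=\int_0^\infty r^{n-1}e^{-r^2/2-tr}\,dr,$$
so that $L=I_d/I_d(0)$ and $I_n'=-I_{n+1}$. Integration by parts gives
$$I_2=1-tI_1,\qquad I_{n+2}=nI_n-tI_{n+1}.\tag{15}$$
In particular, $L''=tL'+dL$. Integrating by parts $n+1$ times against $e^{-tr}$ also gives
$$I_n(t)=(n-1)!\,t^{-n}\big(1+O(|t|^{-1})\big)\tag{16}$$
as $|t|\to\infty$, uniformly in $\operatorname{Re}t\ge0$.

*Step 2: No zeros.* The function $D(t)=e^{-t^2/4}L(t)$ satisfies $D''=(t^2/4+d-\frac12)D$. Therefore
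$$\frac{\partial}{\partial s}\operatorname{Im}\big[\overline{D(s+iy)}\,D'(s+iy)\big]=\frac{sy}2\,|D(s+iy)|^2.$$
Both $D(s+iy)$ and $D'(s+iy)$ tend to $0$ as $s\to\infty$. For $t=x+iy$ with $x\ge0$ and $y>0$, it follows that
$$-\operatorname{Im}\big[\overline{D(t)}\,D'(t)\big]=\frac y2\int_x^\infty s\,|D(s+iy)|^2\,ds>0.\tag{17}$$
Thus $L(t)\ne0$. Conjugation covers $y<0$, and $L>0$ on the real axis.

We may now define $\ell$ and $m=-L'/L=I_{d+1}/I_d$ on a neighborhood of the closed right half-plane. They satisfy
$$m'=m^2+tm-d,\qquad\ell'=-\frac{m\ell}d,\qquad\ell''=\ell\,G,\quad\text{where }G=\frac{m^2}{d^2}-\frac{m'}d.\tag{18}$$
By (16) and the identity $m'=m^2-I_{d+2}/I_d$, we have
$$tm(t)\to d,\qquad m'(t)=O(|t|^{-2}),\qquad\ell(t)=O(|t|^{-1})$$
as $|t|\to\infty$ in the half-plane. This proves the limits in (i).

*Step 3: Signs on the imaginary axis.* For $y\ge0$, write $m(iy)=\rho(y)-i\tau(y)$ with $\rho,\tau$ real. We claim that
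$$0<\rho\le\sqrt d,\qquad\rho'=-(y-2\tau)\rho\le0,\qquad0\le\tau\le y/2.\tag{19}$$
Since $-D'/D=m+t/2$, inequality (17) gives $\tau\le y/2$. The first equation in (18) gives
$$\rho'(y)=-\operatorname{Im}m'(iy)=-(y-2\tau)\rho.$$
As $\rho(0)=\mathbb E\chi_d\in(0,\sqrt d]$, the function $\rho$ is positive and nonincreasing.

The harmonic function $\operatorname{Im}m'$ is therefore nonnegative on the positive imaginary axis. It vanishes on the real axis and at infinity. By the minimum principle, it is nonnegative in the first quadrant. Since $m(iy)=-\int_0^\infty m'(s+iy)\,ds$, we obtain $\tau\ge0$.

*Step 4: Integral representations.* Suppose $f$ is holomorphic near the closed right half-plane, real on $[0,\infty)$, and $O(|t|^{-1})$ at infinity. For $t>0$, Cauchy's formula gives
$$f(t)=\frac1{2\pi}\int_{\mathbb R}\frac{f(iy)}{t-iy}\,dy,\qquad0=\frac1{2\pi}\int_{\mathbb R}\frac{f(iy)}{t+iy}\,dy.$$
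Adding and subtracting these identities yields
$$f(t)=\frac2\pi\int_0^\infty\frac{t\operatorname{Re}f(iy)}{t^2+y^2}\,dy=-\frac2\pi\int_0^\infty\frac{y\operatorname{Im}f(iy)}{t^2+y^2}\,dy.\tag{20}$$
The first formula with $f=\ell$ is (7).

Now apply the first formula to $m$. Because $tm(t)\to d$, monotone convergence shows that $\nu(dy)=\frac2{\pi d}\rho(y)\,dy$ is a probability measure on $(0,\infty)$. Integrating in $t$ gives
$$\log\ell(t)=-\frac12\int\log(1+t^2/y^2)\,\nu(dy),\qquad t\ge0.\tag{21}$$

*Step 5: Proof of (6).* Let $\mathcal G_\alpha$ be the class of functions on $[0,\infty)$ of the form $t\mapsto\int(1+ut^2)^{-\alpha}\,\xi(du)$, with $\xi$ a finite positive measure on $[0,\infty)$. For $X,Y>0$, the classical beta integral gives
$$X^{-\alpha}Y^{-\alpha'}=\mathbb E\big(BX+(1-B)Y\big)^{-\alpha-\alpha'},\qquad B\sim\mathrm{Beta}(\alpha,\alpha').$$
Hence the product of a function in $\mathcal G_\alpha$ and one in $\mathcal G_{\alpha'}$ lies in $\mathcal G_{\alpha+\alpha'}$.

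We first show that $\ell\in\mathcal G_{1/2}$. Let $Y_1,Y_2,\dots$ be i.i.d. with law $\nu$. By the product rule,
$$\prod_{j=1}^n(1+t^2/Y_j^2)^{-1/(2n)}=\int(1+ut^2)^{-1/2}\,\xi_n(du)$$
for probability measures $\xi_n$. By (21) and the strong law of large numbers, almost surely the left side tends to $\ell(t)$ for all rational $t>0$. Fix such a sample, and take a weak subsequential limit $\xi$ of the $\xi_n$ on $[0,\infty]$. The integrand is continuous there and vanishes at $u=\infty$. So the restriction of $\xi$ to $[0,\infty)$ represents $\ell$ at rational $t>0$, and by continuity at all $t\ge0$.

Next we show that $G\in\mathcal G_1$. By (19),
$$-\operatorname{Im}G(iy)=\frac{2\rho\tau}{d^2}-\frac{\rho'}d\ge0.$$
The second formula in (20) thus writes $G$ as a positive mixture of the functions $(1+t^2/y^2)^{-1}$. Letting $t\downarrow0$ shows that its total mass is $G(0)<\infty$.

It follows that $\ell''=\ell G\in\mathcal G_{3/2}$. Its measure has no atom at $0$ because $\ell''(t)\to0$. It is nonzero because $\ell$ is not affine. This proves (i).

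*Step 6: Proof of (ii).* By (18), $\frac{\partial}{\partial y}\log\ell(iy)=-im(iy)/d$. Taking imaginary parts gives
$$\arg\ell(iy)=-\frac\pi2\,\nu\big((0,y]\big)\in(-\pi/2,0].\tag{22}$$
Thus $S>0$ and $\operatorname{Im}\ell(iy)\le0$. Also,
$$-S'(y)=-\frac1d\operatorname{Im}\big[m(iy)\ell(iy)\big]=\frac1d\Big(\rho(y)\,|\operatorname{Im}\ell(iy)|+\tau(y)S(y)\Big)\ge0.\tag{23}$$
Since $S(0)=1$ and $S(y)\to0$, and (7) was shown in Step 4, this proves (ii).

*Step 7: Proof of (iii).* We have $|\ell(iy)|\le1$, so (19) and (23) give
$$-S'\le\frac{\rho+yS/2}d.$$
For $y\le3\sqrt d$, this is at most $3d^{-1/2}$.

For larger $y$, put $m_n=I_{n+1}/I_n$. By (15), $m=m_d=d/(t+m_{d+1})$. Applying (19) in dimension $d+1$ gives $\operatorname{Im}(iy+m_{d+1}(iy))\ge y/2$, and hence $\tau\le|m(iy)|\le2d/y$. For $y\ge3\sqrt d$, equation (19) then gives $\rho'\le-y\rho/2$. Together with (22), this yields
$$\rho(y)\le\sqrt d\,e^{-(y-3\sqrt d)},\qquad S(y)\le\frac1d\int_y^\infty\rho(s)\,ds\le\frac{2\rho(y)}{d\,y}.$$
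So $-S'\le2\rho/d$ in this range, which proves (8).

Finally,
$$I_1(iy)=e^{-y^2/2}\Big(\sqrt{\pi/2}-i\int_0^ye^{s^2/2}\,ds\Big)$$
requires one value of Dawson's integral, and (15) then gives $m_1(iy),\dots,m_d(iy)$ in $O(d)$ operations. These numbers and $I_1(iy)$ have positive real part, by (19) in dimensions $1,\dots,d$. Hence
$$d\log\ell(iy)=\operatorname{Log}I_1(iy)+\sum_{n=1}^{d-1}\operatorname{Log}m_n(iy)-\log I_d(0)$$
holds with principal logarithms on the right. Equation (23) now evaluates $-S'(y)$ in time $O(d)$. $\square$

### A.3 Proof of Proposition 1

(a) After absorbing the lifetime into $A$, the kernel is $\mathbb Ee^{-\|A(x-x')\|_1}$. If it were exponential, uniqueness of Laplace transforms would give $\|Au\|_1=1$ almost surely for each unit vector $u$. By continuity, this would almost surely hold for all $u$ at once. The polyhedron $\{x:\|Ax\|_1\le1\}$ would then be a Euclidean ball, which is impossible for $d\ge2$.

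(b) By Jensen's inequality, the average of the kernel over pairs at distance $r$ is at least $\big(\mathbb E(1-r|\langle a_1,\theta\rangle|)_+\big)^n$. Choose $T\ge1$ with $\mathbb P[\|a_1\|_2\le T]>0$. For $d\ge2$ and $r\ge1$, the event $|\theta_1|\le1/(2rT)$ has probability at least a constant times $1/r$. The average is therefore at least a constant times $r^{-n}$, which exceeds $e^{-r}$ for large $r$.

(c) If $h$ has the exponential kernel, then
$$\mathbb E\int_{[0,1]^d}\operatorname{vol}\{x':h(x')=h(x)\}\,dx=d!\,\kappa_d<\infty.$$
Since $h$ has countably many values, some level set meets $[0,1]^d$ in positive volume. If $h$ factors through a map of rank less than $d$, this level set is a union of parallel lines and so has infinite volume. The integral is then infinite, which can happen only with probability zero. $\square$
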